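# Unlimited Time Encoding with Cycled Thresholds: Exact and Stable Recovery at an Amplitude-Independent Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modulo event-driven sampling (MEDS) folds a signal into the range of a time encoder. Its published recovery guarantee is approximate. It also needs a trigger rate proportional to $\rho$, the ratio of the amplitude bound to the folding threshold. We remove both limitations with one change to the encoder: its trigger threshold cycles through a known table of $O(\log\rho)$ values, drawn once at random from an arbitrarily narrow interval. Let $0<\gamma<1$, and let the trigger spacing be at most $c_0\gamma^3/\Omega$, where $c_0$ is a very small absolute constant. With high probability, the table allows exact recovery of every $\Omega$-bandlimited input within the amplitude bound, up to an additive multiple of the fold height. The input need not decay. For large $\rho$, normalized measurement errors below $\rho^{-1-\gamma}$ are amplified by at most $\rho^{1+\gamma}$. The decoder solves linear programs of size $O(\log\rho)$. It starts from a short fold-free stretch or, failing that, from one quasi-polynomial search. Conversely, no choice of thresholds gives amplification below order $\rho$. With constant thresholds, at any fixed rate, the amplification is at least $\rho^{2-o(1)}$ along a sequence of amplitudes.

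## I. Introduction

A time encoder reports the instants at which the integral of its input reaches a threshold. These trigger times determine a bandlimited input if it stays within the encoder's range and the triggers are less than a Nyquist period apart [2]. Florescu and Bhandari [1] lifted the range restriction by placing a modulo-hysteresis circuit before an asynchronous sigma-delta modulator (ASDM). They called the resulting scheme MEDS.

**The Rate Bottleneck.** The central promise of unlimited sampling is a sampling rate that depends on the bandwidth alone [3]. The guarantee for MEDS does not have this property. The decoder in [1] detects the folds one at a time, so it needs several triggers between consecutive folds. Its trigger rate therefore grows linearly with the amplitude [1, Lemma 3]. Its error bound also contains a term, proportional to the number of folds, that iteration does not remove [1, Proposition 3].

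The obstacle is integration. A folded point sample differs from the true sample by a multiple of the fold height. An integral of the folded signal differs from the true integral by a real number that depends on the fold times. At a fixed trigger rate, a single measurement can involve on the order of $\rho$ such times.

**Related Work.** Point samples are better understood. For decaying signals, any uniform rate above Nyquist suffices [6]. Romero and Shafkulovska [7] proved Lipschitz stability on bounded subsets of the Paley–Wiener space, including for nonuniform samples. Hysteresis was introduced in [4], and identifiability for more general folding circuits was studied in [8]. These results use the integer structure of folded point samples. Folding before an integrate-and-fire encoder appears in [5]. Random trigger thresholds appear in [10], where they model noise unknown to the decoder.

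We borrow three ideas. Predicting a signal in order to unfold it comes from [6], [9]. Proving injectivity by comparing the number of unknowns with the number of random choices is the principle behind [11], [12]. Our final iteration follows the scheme of [13].

**Contributions.**

- We prove that MEDS with cycled thresholds permits exact recovery, up to an unavoidable constant offset, at a fixed multiple of the Nyquist rate. One table serves all bandlimited inputs below a given amplitude.
- We give a decoder whose error is linear in sufficiently small noise, with amplification $\rho^{1+\gamma}$. It needs $O(\log(A/\epsilon))$ bits per Nyquist interval for amplitude $A$ and accuracy $\epsilon$, which is the optimal order.
- We show that the exponent $1$ cannot be lowered, and that constant thresholds cannot achieve any exponent below $2$ at a fixed rate.

These results concern scaling with amplitude. The oversampling constant from the proof is far too large for practical use, and we report no experiments.

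**Notation.** The class $\mathcal B_\Omega(A)$ consists of the entire functions of exponential type at most $\Omega$ that are real and bounded by $A$ on $\mathbb R$. The norm $\|f\|_{C^j}$ is the largest supremum norm of $f,\dots,f^{(j)}$ on the interval under discussion. We write $|I|$ for the length of $I$.

**Scope and Organization.** Section II defines the encoder. Section III presents the recovery theorem and the algorithm. Section IV states the lower bounds. The longer proofs are collected in Section V, and Section VI concludes.

## II. The Encoder with Cycled Thresholds

### A. Modulo-Hysteresis

Fix $0<h<\lambda$. The fold height is $P=2\lambda-h$, and $\rho=A/\lambda$.

**Definition 1 (Folding).** A *folding* of $g$ is a function $x=g-P\nu$ with $|x|<\lambda$. Here the *state* $\nu$ is a right-continuous, integer-valued step function. It jumps, by $\pm1$, exactly when $x(t^-)=\pm\lambda$. Its jumps are the *folds*.

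This is the operator of [1], [4], with the state unknown to the decoder. Between consecutive folds, $g$ changes by at least $h$. Since $g$ and $g+P$ have the same foldings, a constant offset in $P\mathbb Z$ cannot be recovered without further information.

### B. The ASDM and Its Threshold Table

Fix $b>\lambda$ and $0<\sigma<\delta$. The $k$th switch of the ASDM uses a threshold $\delta_k\in[\delta-\sigma,\delta+\sigma]$. The thresholds repeat with an even period $N_0$, and the decoder knows them. On the *trigger interval* $I_k=[t_k,t_{k+1}]$, the encoder satisfies

$$\int_{I_k}x=q_k,\qquad q_k:=(-1)^k\big(\delta_k+\delta_{k+1}-b|I_k|\big).\tag{1}$$

Constant thresholds give the encoder of [1]. Every trigger interval has length at most

$$T=\frac{2(\delta+\sigma)}{b-\lambda}.$$

**Definition 2 (Consistency).** A *record* is an increasing sequence $(t_k)_{k\in\mathbb Z}$ that is unbounded in both directions. An input is *$\eta$-consistent* with it if one of its foldings satisfies $|\int_{I_k}x-q_k|\le\eta$ for every $k$.

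This covers errors in the thresholds, the integrator and the recorded times. Timing errors of size $\theta$ give $\eta=2(b+\lambda)\theta$.

## III. Recovery at a Fixed Trigger Rate

### A. Main Result

**Theorem 1 (Recovery at a Fixed Rate).** There is an absolute constant $c_0>0$ such that the following holds. Let $0<\gamma<1$ and

$$\Omega T\le c_0\gamma^3.\tag{2}$$

For every $\rho\ge\rho_0$ there is an even $N_0\le C\log\rho$ such that a table of $N_0$ independent uniform thresholds has the following property with probability at least $1-1/\rho$.

Whenever $g\in\mathcal B_\Omega(A)$ is $\eta$-consistent with a record and $\eta\le\rho^{-1-\gamma}\lambda T$, the outputs of Algorithm 1 satisfy

$$\|g-P\nu_0-\tilde g_j\|_\infty\le2^{-j}\lambda+\rho^{1+\gamma}\eta/T,\qquad j\ge0,\tag{3}$$

for one integer $\nu_0$. The constants $\rho_0$ and $C$ depend only on $\gamma$, $h/\lambda$, $b/\lambda$ and $\sigma/\delta$.

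Smaller amplitudes are covered by enlarging $A$. Thus the same rate condition (2) serves every amplitude. When $\eta=0$, recovery is exact.

For $0<\epsilon\le\lambda$, accuracy $\epsilon$ is obtained by rounding the trigger times to a grid of spacing $\epsilon T\rho^{-1-\gamma}/(2b+2\lambda)$. With the encoder parameters fixed, storing the gaps takes $O(\log(A/\epsilon))$ bits per Nyquist interval. This matches the order of the metric entropy of $\mathcal B_\Omega(A)$ [15].

### B. The Local Polynomial Model

Rescale so that $\lambda=T=1$ and $A=\rho$, and assume that $A$ is large. From here on, $O(\cdot)$ hides absolute constants, while $C$ may depend on the parameters listed in Theorem 1. Put

$$\beta=\frac{\gamma}{60},\quad \kappa=A^{-\beta},\quad \zeta=\frac{\kappa^{60}}A,\quad \omega=A^{-20},$$

$$n=\lceil30\log A\rceil,\quad E=\frac{C_1n}{\beta},\quad L=\frac{10^6E}{\beta^2}.$$

Here $C_1$ is a large absolute constant. Choose $c_0$ so that (2) gives $\Omega L\le n/20$. Constants and fixed powers of $n$ or $L$ are smaller than any fixed positive power of $1/\kappa$.

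The noise assumption reads $\eta\le\zeta$. It implies $T_0\le|I_k|\le2$, where $T_0=(\delta-\sigma)/(b+1)$. Let $N_0$ be the least even integer above $L/T_0+1$.

A *window* $W$ is an interval of length $L$, and $\|\cdot\|$ is the supremum norm on it. Let $\mathcal P$ be the real polynomials of degree at most $n$. We use three standard facts.

1. *Markov's inequality* [14]. For $p\in\mathcal P$ and an interval $J$, we have $\sup_J|p'|\le2n^2|J|^{-1}\sup_J|p|$. In particular, $\|p'\|\le n\|p\|$.

2. *Remez's inequality* [14]. If $F\subset J$ omits a fraction $\alpha\le1/4$ of $J$, then $\sup_J|p|\le\mathsf T_n(\frac{1+\alpha}{1-\alpha})\sup_F|p|$. The Chebyshev factor is at most $e^{3n\sqrt\alpha}$. Hence
$$|J|\ge L,\ \ |J\setminus F|\le10E\quad\Longrightarrow\quad\sup_J|p|\le\kappa^{-1/2}\sup_F|p|.\tag{4}$$

3. *Taylor approximation.* Every $f\in\mathcal B_{2\Omega}(M)$ is within $MA^{-25}$ of $\mathcal P$, in $C^2$, on any interval of length $2L$. Indeed, Bernstein's inequality bounds each remainder by $M(2e\Omega L/r)^r\le Me^{-r}$ for some $r\ge n-1$.

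Let $\mathcal S$ consist of the functions on $W$ that are within $\omega$, in $C^2$, of some $p\in\mathcal P$ with $\|p\|\le2A$. It contains every input, and its members satisfy $1+\|f'\|\le A/\kappa$.

Fix a maximal $\omega/n^2$-separated set $\mathcal N$ in $\{p\in\mathcal P:\|p\|\le2A\}$. It has at most $A^{22(n+1)}$ elements. Every $f\in\mathcal S$ is within $2\omega$ of $\mathcal N$ in $C^2$.

Write $G_I(f)=1+\max_I|f'|$. We call $I$

- *flat* for $f$ if $|f'|\le\kappa$ on $I$;
- *steep* for $f$ if $|f'|\ge\kappa^3G_I(f)$ and $|f''|\le G_I(f)/\kappa$ on $I$.

A family of trigger intervals is *sparse* if it consists of those meeting a union of $O(n)$ intervals of total length $O(n/\beta)$. The remaining trigger intervals then form $O(n)$ consecutive runs. We take $C_1$ so large that each sparse family below has total length at most $E/10$ and leaves at most $E/100$ runs.

**Lemma 1 (Flat and Steep Intervals).** Let $f\in\mathcal S$.

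1. Outside a sparse family, every trigger interval in $W$ is steep, or is flat together with both its neighbours in $W$.
2. A folding of $f$ has at most $n+1$ folds in $W$ at which $|f'|\le2\kappa$.

*Proof.* Let $I^+$ be the set of points within distance $2$ of $I$. Call $I$ *regular* for $p\in\mathcal P$ if $I^+\subset W$ and $p'$ either vanishes identically or has no complex zero within $200/\beta$ of $I$. The other intervals form a sparse family. On a regular interval, the partial fraction expansion of $p''/p'$ gives

$$|p''|\le n|p'|\ \text{ on }I^+,\qquad\min_{I^+}|p'|\ge\kappa\max_{I^+}|p'|.\tag{5}$$

Apply this to a polynomial $p$ approximating $f$, and put $M=\max_{I^+}|f'|$. If $M\le\kappa$, then $I$ and its neighbours are flat. Otherwise $|f'|\ge\kappa M/2\ge\kappa^2G_I(f)/4$ on $I$, and $I$ is steep.

The set $\{|p'|\le3\kappa\}\cap W$ has at most $n+1$ components. On each, $f$ varies by at most $4\kappa L<h$, so it folds at most once. ∎

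### C. The Case of One Trigger Interval

Let $\Lambda=\pm1+P\mathbb Z$ be the set of folding levels. A steep interval $I$ is *clear* if $\operatorname{dist}(f,\Lambda)\ge\kappa^7/2$ at both endpoints.

A state $\nu$ is *admissible* if $|f(\min I)-P\nu|<1$. There are at most two such states, and they are consecutive. Let $F_\nu(f)$ be the integral over $I$ of the folding that starts in state $\nu$. Summing over its folds $\tau$, define

$$\ell_\nu(u)=\int_Iu-P\sum_\tau\frac{u(\tau)}{|f'(\tau)|}.$$

**Lemma 2 (Linearization).** Let $I$ be clear for $f$, and put $G=G_I(f)$. Then

$$G|\ell_\nu(u)|\le\kappa^{-8}\|u\|_{C^1}.\tag{6}$$

If $\|u\|_{C^1}\le\epsilon\le\kappa^{20}$, then $f+u$ has the same admissible states as $f$, and

$$G|F_\nu(f+u)-F_\nu(f)-\ell_\nu(u)|\le\kappa^{-11}\epsilon^2.\tag{7}$$

If two states are admissible, their values $F_\nu(f)$ differ by at least $\kappa^7/(2G)$.

*Proof.* Let $x$ be the folding and put $w=u/f'$. Then $\ell_\nu(u)=\int_Iw\,dx$, where $dx$ includes the jumps. Steepness gives $\|w\|_{C^1}\le2\kappa^{-7}\|u\|_{C^1}/G$. Integration by parts and $|x|\le1$ give (6).

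The functions $f$ and $f+u$ are monotone in the same direction. By the endpoint margins, they have the same admissible states and cross the same levels. Corresponding folds satisfy $|\tilde\tau-\tau|\le\epsilon/(\kappa^3G)$. Taylor's formula then gives

$$\tilde\tau-\tau=-\frac{u(\tau)}{f'(\tau)}+O\big(\epsilon^2\kappa^{-10}G^{-2}\big).$$

There are at most $3G$ folds, and summing proves (7).

Finally, the two possible foldings differ by $P$ until one of them folds, and agree afterwards. They therefore differ for a time of at least $\min\{\kappa^7/(2G),T_0\}$. ∎

Estimate (7) depends on cancellation between the folds. Its right side does not grow with their number.

### D. The Case of a Window

We next show that the table makes the functionals $\ell_\nu$ jointly invertible. To describe foldings on single intervals, define

$$\chi_\nu^0(z)=z-P\nu,\qquad \chi_\nu^+(z)=z-P\max\{\nu,\lfloor(z-1)/P\rfloor+1\},$$

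$$\chi_\nu^-(z)=z-P\min\{\nu,\lceil(z+1)/P\rceil-1\}.$$

A *branch* of $f$ on $I$ is a function $y=\chi^s_\nu(f)$ with $|f(\min I)-P\nu|\le2$, subject to one of two conditions:

- $s=0$ and $|y|\le2$ on $I$;
- $s=\pm$ and $sf'\ge\kappa^4$ on $I$.

By Lemma 1, every folding of $f\in\mathcal S$ is a branch on each trigger interval outside a sparse family.

Branches are stable under small changes. If $\chi(f)$ is a branch, $f\in\mathcal S$ and $\|f-p\|\le2\omega$, then

$$\int_I|\chi(f)-\chi(p)|=O(A\omega\kappa^{-5})\le\zeta.\tag{8}$$

For $s=0$ this is immediate. Otherwise the integer parts differ only where $f$ is within $2\omega$ of one of $O(A/\kappa)$ levels, and $|f'|\ge\kappa^4$.

**Lemma 3 (Separation).** With probability at least $1-1/A$, the table has the following property. Take any record, any $\zeta$-consistent $g\in\mathcal B_\Omega(A)$ with folding $x$, any window $W$ and any $f\in\mathcal S$. Apart from intervals of total length at most $E$, every trigger interval $I\subset W$ satisfies both of the following.

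(a) At each endpoint, either $|g'|<\kappa^4$ or $\operatorname{dist}(g,\Lambda)\ge\kappa^7$.

(b) If $\max_I\operatorname{dist}(g-f,P\mathbb Z)\ge\kappa^{30}$, then every branch $y$ of $f$ on $I$ satisfies

$$\Big|\int_I(y-x)\Big|\ge\frac{\kappa^{36}}{\max\{G_I(g),G_I(f)\}}.$$

Fix a table with this property. The rest of the recovery argument is deterministic.

Given an approximation $f$ on $W$, the *correction* $\operatorname{Corr}(W,f)$ is computed as follows.

1. Suppose that $I_{k-1},I_k,I_{k+1}$ lie in $W$ and are flat for $f$. For each of them, let $\nu_i$ be the integer nearest to $(\int_{I_i}f-q_i)/(P|I_i|)$. If $\nu_{k-1}=\nu_{k+1}$, accept $k$, with $F_k=\int_{I_k}(f-P\nu_k)$ and $\ell_k(v)=\int_{I_k}v$.
2. Accept every other $k$ for which $I_k\subset W$ is clear for $f$. Choose the admissible $\nu$ minimizing $|F_\nu(f)-q_k|$, and set $F_k=F_\nu(f)$ and $\ell_k=\ell_\nu$.
3. With $G_k=G_{I_k}(f)$, return a solution of the linear program
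$$\min_{v\in\mathcal P}\ \max_{k\text{ accepted}}G_k\,|F_k+\ell_k(v)-q_k|.$$

**Proposition 1 (Quadratic Correction).** Let $g\in\mathcal B_\Omega(A)$ be $\eta$-consistent with the record, where $\eta\le\zeta$. Let $f\in\mathcal S$ and $u=g-f$. Suppose that $\|u\|_{C^1}\le\epsilon\le\kappa^{25}$, and that $\|u-v_0\|_{C^1}\le\epsilon'$ for some $v_0\in\mathcal P$. Then

$$\|u-\operatorname{Corr}(W,f)\|\le\kappa^{-20}(\epsilon^2+\epsilon'+A\eta).\tag{9}$$

### E. Input Reconstruction

Put $W_j=[jE,jE+L]$. Let $\Phi$ be the de la Vallée Poussin kernel of bandwidth $2\Omega$. It satisfies $\|\Phi\|_1\le3$ and reproduces bounded functions of bandwidth $\Omega$.

> **Algorithm 1.**
>
> **Data:** the record, the table, the encoder parameters, $\Omega$, $A$ and $\gamma$.
>
> 1. *Start.* If the state is known to be zero throughout $W_0$, let $p_0\in\mathcal P$ minimize $\max_{I_k\subset W_0}|\int_{I_k}p-q_k|$. Otherwise search for $p_0\in\mathcal N$ that passes this test: on every $I_k\subset W_0$, except for intervals of total length at most $E$, some branch $y$ of $p_0$ has $|\int_{I_k}y-q_k|\le2\zeta$.
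> 2. *Track.* For $j\ge1$, set $p_j=p_{j-1}+\operatorname{Corr}(W_j,p_{j-1})$. Proceed in the same way for negative $j$.
> 3. *Filter.* Let $p$ equal $p_j$ on $[jE,(j+1)E)$, and set $\tilde g_0=\Phi*p$.
> 4. *Refine.* Given $\tilde g_j$, let $v$ equal $\operatorname{Corr}(W,\tilde g_j)$ on each window $W$ of a tiling of $\mathbb R$. Set $\tilde g_{j+1}=\Phi*(\tilde g_j+v)$.

Forward tracking is causal, with delay $L\le C\log\rho$. The proof shows that it already reaches accuracy $\rho^{-\gamma/3}$.

In exact arithmetic, each tracking step finds the extrema of derivatives of one polynomial and at most $C\rho\log\rho$ of its level crossings. It then solves one linear program with at most $C\log\rho$ variables and constraints. The search in Step 1, if needed, is performed once and examines $\rho^{O(\log\rho)}$ candidates.

## IV. Limits on Noise Amplification

We return to the original units. For a given encoder, let $\Gamma(\rho)$ be the infimum of the constants $\Gamma$ such that, for all sufficiently small $\eta$,

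$$\inf_{\nu\in\mathbb Z}\|g_1-g_2-P\nu\|_\infty\le\Gamma\eta$$

whenever $g_1,g_2\in\mathcal B_\Omega(A)$ are $\eta$-consistent with a common record. The infimum of the empty set is $\infty$. The tables of Theorem 1 give $\Gamma(\rho)\le2\rho^{1+\gamma}/T$.

**Theorem 2 (Lower Bounds).** Fix $\Omega$ and any encoder parameters.

1. For every threshold sequence, $\Gamma(\rho)\ge\rho\Omega/2$.
2. For constant thresholds, there are a constant $c>0$ and a sequence $\rho\to\infty$ along which $\Gamma(\rho)\ge c\rho^2/\log^{12}\rho$.

The second statement shows that Theorem 1 fails for constant thresholds, however high the fixed rate. The cause is resonance: the folds can keep step with the triggers.

## V. Proofs

### Proof of Lemma 3

We show that a failure confines the table to a set of small probability. Translate the window to $[0,L]$. Choose $p,\tilde p\in\mathcal N$ within $2\omega$ of $g,f$ in $C^2$, and put $d=p-\tilde p$.

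Discard a sparse family so that every remaining interval is regular for $p$, $\tilde p$ and $d$, and carries $x$ as a branch $\chi_k(g)$. Let $\mathcal R$ be the set of remaining indices. *Mark* $k\in\mathcal R$ if (b) fails on $I_k$ or (a) fails at its right endpoint.

If the conclusion fails, at least $0.45E$ of the remaining intervals violate (a) or (b). Each of these is marked, follows a marked interval, or starts a run. Hence at least $E/5$ indices are marked.

*Step 1: Describing a failure.* Record the following data:

- the polynomials $p,\tilde p$, and the first index in the window modulo $N_0$;
- the set $\mathcal R$ relative to that index, the marked indices and the reason for each mark;
- for each $k\in\mathcal R$, the nearest points $\hat t_k,\hat t_{k+1}\in\zeta\mathbb Z$ to $t_k,t_{k+1}$, and the map $\chi_k$;
- when (b) fails, the map $\tilde\chi_k$ of a violating branch.

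Given the polynomials and $\hat t_k$, there are $O(1)$ choices for each map. The functions $\chi_k(p)$ and $\tilde\chi_k(\tilde p)$ are bounded by $3$ within distance $\zeta$ of $I_k$.

By (1) and (8), the description determines $\delta_k+\delta_{k+1}$ to within $C\zeta$ for each $k\in\mathcal R$. The thresholds in a window are distinct table entries. Given the earlier ones, each sum has density at most $1/(2\sigma)$. A fixed description is therefore compatible with the table with probability at most

$$(C\zeta)^{|\mathcal R|}.\tag{10}$$

*Step 2: Marked endpoints have few possible values.* Given $\hat t_k$, there are $O(1/\zeta)$ choices for $\hat t_{k+1}$. We claim that there are at most $\kappa/\zeta$ when $k$ is marked and the maps are given.

Put $J=[\hat t_k-\zeta,\hat t_k+2+\zeta]$, so that $I_k\subset J\subset I_k^+$. Let

$$G=1+\max_J\max\{|p'|,|\tilde p'|\}.$$

By (5), each of $p,\tilde p,d$ is monotone or constant on $J$, and

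$$G\le\kappa^{-1}\max\{G_{I_k}(g),G_{I_k}(f)\}.$$

Also $G\le A/\kappa$. It suffices to confine $t_{k+1}$ to a set, determined by the data already given, that has measure $O(\kappa^2)$ and $O(G)$ components. Such a set allows $O(\kappa^2/\zeta+G)\le\kappa/\zeta$ rounded values.

Suppose that (a) fails. Then $M=\max_J|p'|\ge\kappa^4/2$, and $|p'|\ge\kappa M$ on $J$. The point $t_{k+1}$ lies in $\{\operatorname{dist}(p,\Lambda)\le2\kappa^7\}\cap J$. This set has $O(M+1)$ components and measure

$$O\big((M+1)\kappa^7/(\kappa M)\big)=O(\kappa^2).$$

Suppose that (b) fails. Define

$$Y(t)=\int_{\hat t_k}^t\big(\chi_k(p)-\tilde\chi_k(\tilde p)\big),\qquad Z=\{t\in J:\operatorname{dist}(d(t),P\mathbb Z)<\kappa^{33}\}.$$

By (8), we have $|Y(t_{k+1})|\le\kappa^{35}/G+O(\zeta)\le2\kappa^{35}/G$.

Now let $M=\max_J|d'|$. Somewhere on $J$, the distance from $d$ to $P\mathbb Z$ is at least $\kappa^{30}-4\omega$. Thus $Z$ is empty if $M\le\kappa^{30}/8$. Otherwise (5) gives

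$$|Z|=O\big((M+1)\kappa^{33}/(\kappa M)\big)=O(\kappa^2).$$

Cut $J$ at the boundary of $Z$ and wherever $p$ or $\tilde p$ crosses $\Lambda$. This produces $O(G)$ pieces. On each piece outside $Z$, the derivative $Y'$ equals $d$ minus a fixed multiple of $P$. Hence $Y$ is monotone there, with $|Y'|\ge\kappa^{33}$. The condition $|Y|\le2\kappa^{35}/G$ holds on a subinterval of length at most $4\kappa^2/G$. These subintervals and $Z$ form the required set.

*Step 3: Counting.* There are $A^{O(n)}$ choices for the two polynomials and the first rounded point of each run. The index data, the maps and all constants contribute at most $N_0C^{L/T_0+1}\le A^n$, for large $A$. The remaining rounded points contribute at most $\zeta^{-|\mathcal R|}\kappa^{E/5}$.

Multiplying by (10) and summing bounds the failure probability by

$$A^{O(n)}\kappa^{E/5}=A^{O(n)-C_1n/5}.$$

The implied constant does not depend on $C_1$. For a sufficiently large $C_1$, the bound is below $1/A$. ∎

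### Proof of Proposition 1

*Step 1: The selected states are correct.* Across three flat intervals, $g$ varies by at most $12\kappa<h$, so it folds at most once. On a fold-free interval, rounding returns the true state, because $\epsilon+\eta/T_0<1/2$. A fold in the interior of $I_k$ would therefore give $\nu_{k-1}\ne\nu_{k+1}$. Hence every interval accepted by the first rule has constant state $\nu_k$ in its interior.

For the second rule, note that $G_k\le2+\Omega A\le A$. By Lemma 2, the true state satisfies

$$G_k|F_\nu(f)-q_k|\le\kappa^{-8}\epsilon+\kappa^{-11}\epsilon^2+A\eta\le3\kappa^{17}.$$

Any other admissible state changes $G_kF_\nu(f)$ by at least $\kappa^7/2$. The decoder thus selects the true state. Under either rule, (6) holds for $\ell_k$, and

$$G_k|F_k+\ell_k(u)-q_k|\le\kappa^{-11}\epsilon^2+A\eta.\tag{11}$$

*Step 2: The linear system is well conditioned.* We prove that

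$$\max_{k\text{ accepted}}G_k|\ell_k(v)|\ge\kappa^8\|v\|\qquad(v\in\mathcal P).\tag{12}$$

Let $\|v\|=1$. By (4), the set $\{|v|\ge\kappa\}\cap W$ has measure greater than $10E$. It has at most $n+1$ components.

Apply Lemma 3 to $g$ and $\tilde f=g+\kappa^{29}v\in\mathcal S$. Apply the first part of Lemma 1 to $f$, and the second part to $g$. All the exceptional intervals together have total length less than $2E$. We can therefore choose $I_k\subset\{|v|\ge\kappa\}$ that satisfies (a) and (b), and that is either steep for $f$ or the middle of a flat triple on which $g$ does not fold.

If the first rule accepts $k$, then $|\ell_k(v)|\ge\kappa T_0$, and (12) follows.

Otherwise $I_k$ is steep. By (a) it is clear, so the second rule accepts it. The folding of $\tilde f$ from the true state $\nu$ is a branch, and $\kappa^{30}\le|g-\tilde f|\le\kappa^{29}$ on $I_k$. Thus (b) gives

$$G_k|F_\nu(\tilde f)-F_\nu(g)|\ge\kappa^{36}/2.$$

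Both $g-f$ and $\tilde f-f$ have $C^1$ norm at most $2\kappa^{25}$. Applying (7) to each gives

$$G_k\big|F_\nu(\tilde f)-F_\nu(g)-\kappa^{29}\ell_k(v)\big|\le8\kappa^{39}.$$

Hence $G_k|\ell_k(v)|\ge\kappa^7/2-8\kappa^{10}\ge\kappa^8$.

*Step 3: The error bound.* By (6) and (11), the objective of the linear program at $v_0$ is at most

$$r=\kappa^{-8}\epsilon'+\kappa^{-11}\epsilon^2+A\eta.$$

The same holds at a minimizer $v$. By (12), we have $\|v-v_0\|\le2\kappa^{-8}r$. Adding $\|u-v_0\|\le\epsilon'$ proves (9). ∎

### Proof of Theorem 1

*Start.* We show that, for some integer $\nu_0$,

$$\|g-P\nu_0-p_0\|\le\kappa^{28}\quad\text{on }W_0.\tag{13}$$

Suppose that the state is zero on $W_0$. The Taylor polynomial of $g$ then has residual at most $2\omega+\eta$. By (4), each $v\in\mathcal P$ has $|\int_{I_k}v|\ge\kappa T_0\|v\|$ for some $I_k\subset W_0$. This gives (13) with $\nu_0=0$.

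For the search, Lemma 1 and (8) show that an element of $\mathcal N$ within $2\omega$ of $g$ in $C^2$ passes the test. Now let $p_0$ be any element that passes. Its successful branches satisfy

$$\Big|\int_{I_k}(y-x)\Big|\le3\zeta<\kappa^{37}/A.$$

Lemma 3(b) implies that $\operatorname{dist}(g-p_0,P\mathbb Z)<\kappa^{30}$ on trigger intervals covering all but $2E+4$ of $W_0$.

Let $d$ be the Taylor polynomial of $g$ minus $p_0$. On each such interval, $d$ is within $2\kappa^{30}$ of a constant in $P\mathbb Z$. Markov's inequality gives $|d'|\le Cn^2\kappa^{30}$ there. By (4), we have $\|d'\|\le Cn^2\kappa^{29}$. Integrating over $W_0$ proves (13).

Steps 2–4 commute with adding a multiple of $P$ to the estimate. We may therefore assume that $\nu_0=0$.

*Track.* Suppose that $|g-p_j|\le\kappa^{28}$ on $W_j$. Approximate $g$ by one Taylor polynomial on $W_j\cup W_{j+1}$. By (4) and Markov's inequality,

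$$\|g-p_j\|_{C^1(W_{j+1})}\le n\kappa^{-1/2}(\kappa^{28}+\omega)+\omega\le\kappa^{25}.$$

Proposition 1 applies with $\epsilon'=\omega$ and gives

$$\|g-p_{j+1}\|\le\kappa^{-20}(\kappa^{50}+\omega+\kappa^{60})\le\kappa^{28}\quad\text{on }W_{j+1}.$$

The same argument works backwards. Thus the error is at most $\kappa^{28}\le A^{-\gamma/3}$ on every window.

*Refine.* Put $D_j=\|g-\tilde g_j\|_\infty$. Since $\Phi*g=g$, we have $D_0\le3\kappa^{28}$.

Suppose that $D_j\le3\kappa^{28}$. Then $g-\tilde g_j\in\mathcal B_{2\Omega}(D_j)$, and $\tilde g_j\in\mathcal S$ on every window. By Bernstein's inequality and Taylor approximation, Proposition 1 applies with $\epsilon=D_j$ and $\epsilon'=A^{-25}D_j$. Therefore

$$D_{j+1}\le3\kappa^{-20}\big(D_j^2+A^{-25}D_j+A\eta\big)\le\tfrac12D_j+3\kappa^{-20}A\eta.$$

The right side is again at most $3\kappa^{28}$. Iterating gives

$$D_j\le2^{-j}+6\kappa^{-20}A\eta\le2^{-j}+A^{1+\gamma}\eta,$$

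which is (3) in the rescaled units. ∎

### Proof of Theorem 2

*Part 1.* Let $g_1(t)=A\sin\Omega t$. Its state must be zero at each of its zeros, and this defines a folding on $\mathbb R$. Solving (1) in both directions from $t_0=0$ gives an exact record.

Shifting the folding by $s>0$ changes each integral by at most $2\lambda s$. Thus $g_2=g_1(\cdot+s)$ is $2\lambda s$-consistent with that record. Since $\|g_1-g_2\|_\infty\sim A\Omega s$ as $s\to0$, the bound follows.

*Part 2.* In this part, constants may depend on $\Omega$ and all encoder parameters. Let $M$ denote reduction modulo $P$ into $[-P/2,P/2)$. An increasing input $g$ has the folding $h/2+M(g-h/2)$.

*A resonant ramp.* Put $T_\pm=2\delta/(b\pm h/2)$, and define

$$\bar t_0=0,\qquad\bar t_1=T_+,\qquad\bar t_{k+2}=\bar t_k+T_++T_-.$$

By Dirichlet's theorem, there are arbitrarily large integers $m$ for which $mT_+/(T_++T_-)$ is within $1/m$ of an integer. Set $v=Pm/(T_++T_-)$. Then $vT_+\in2a+P\mathbb Z$ for some $|a|\le P/(2m)$.

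Let $\bar g(t)=h/2-a+vt$, with folding $\bar x$. At the points $\bar t_k$, the function $\bar x-h/2$ alternates between $-a$ and $a$. Its primitive $M(vt-a)^2/(2v)$ therefore takes the same value at all of them. By (1), these points are exact triggers for $\bar g$.

*A bounded version.* Choose an even probability density $\phi$ of bandwidth $\Omega/2$, with $\phi(0)>0$ and

$$|\phi(t)|+|\phi'(t)|+|\phi''(t)|\le Ce^{-\sqrt{|t|}}.$$

One example is the normalized square of the Fourier transform of an even, nonnegative Gevrey bump of order $3/2$ supported in $[-\Omega/4,\Omega/4]$.

Put $S=\log^2m$ and

$$g_1(t)=h/2-a+v\int_0^t(\mathbf 1_{[-R,R]}*\phi).$$

Choose $R\in[S^3,S^3+1]$ so that neither limit $g_1(\pm\infty)$ is a folding level. Then $g_1$ has bandwidth $\Omega/2$, a positive derivative and finitely many folds. Moreover, $\|g_1\|_\infty+1\le A:=Cm\log^6m$.

Let $x$ be its folding. On $[-2S,2S]$, both $\sup|g_1-\bar g|$ and $\int|x-\bar x|$ are at most $e^{-c\log^3m}$.

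Take the exact record of $g_1$ with $t_0=0$. In either direction, each step of (1) multiplies the existing timing discrepancy by at most $(b+\lambda)/(b-\lambda)$. It adds at most $Ce^{-c\log^3m}$. There are only $C\log^2m$ relevant steps. Hence $|t_k-\bar t_k|\le m^{-3}$ at the endpoints of all intervals meeting $[-S,S]$.

Consequently, $\xi=x-h/2$ has size at most $C/m$ at those endpoints. It also has a primitive of size at most $C/m$ on $[-2S,2S]$.

*A nearly invisible perturbation.* For small $\epsilon>0$, let

$$g_2=g_1+\epsilon\phi g_1'\in\mathcal B_\Omega(A).$$

Each fold $\tau$ moves by $-\epsilon\phi(\tau)+o(\epsilon)$. Thus, uniformly in $k$, the integral over $I_k$ changes by

$$\epsilon\int_{I_k}\phi\,d\xi+o(\epsilon)=\epsilon\Big([\phi\xi]_{t_k}^{t_{k+1}}-\int_{I_k}\phi'\xi\Big)+o(\epsilon).$$

A fold exactly at an endpoint contributes at most a further $C\epsilon\phi(\tau)$. This can occur only when $|\tau|>S$.

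For intervals meeting $[-S,S]$, the bounds on $\xi$ and a second integration by parts bound the bracket by $C/m$. For all other intervals, the decay of $\phi$ gives the same bound.

Hence $g_2$ is $C\epsilon/m$-consistent with the record for all sufficiently small $\epsilon$. On the other hand, $\|g_2-g_1\|_\infty\ge cm\epsilon$. Letting $\epsilon\to0$ gives

$$\Gamma(\rho)\ge cm^2\ge c'\rho^2/\log^{12}\rho.\qquad∎$$

## VI. Conclusions and Future Work

**Summary of Results.** Once the thresholds cycle through a short known table, MEDS no longer needs a trigger rate that grows with the amplitude. Recovery is exact up to a multiple of the fold height. At a sufficiently high fixed rate, the exponent of noise amplification is arbitrarily close to its lower bound of $1$. With constant thresholds, this exponent is at least $2$.

**Future Work.**

1. The smallest oversampling factor that permits this kind of decoding remains to be determined. The constant $c_0$ has not been optimized.
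2. Theorem 2 limits the stability of constant thresholds. It does not decide whether they identify every bounded input from noiseless data at a fixed rate.
3. An explicit table, and a polynomial-time start without a fold-free window, would improve the algorithm.
4. Our model has instantaneous folds and exactly bandlimited inputs. Folding transients [4], [8] and out-of-band noise before the modulo circuit need further analysis.
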